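\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rrt}{\texttt{RRT}\xspace}
\newcommand{\grrt}{\texttt{GEOM-RRT}\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dU}{\mathbb{U}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\xrand}{x_{\mathrm{rand}}}
\newcommand{\urand}{u_{\mathrm{rand}}}
\newcommand{\trand}{t_{\mathrm{rand}}}
\newcommand{\xnear}{x_{\mathrm{near}}}
\newcommand{\xnew}{x_{\mathrm{new}}}
\newcommand{\Xgoal}{\X_{\mathrm{goal}}}
\newcommand{\Tprop}{T_{\mathrm{prop}}}

\begin{document}

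\title{A short proof of probabilistic completeness\\ for geometric RRT and for kinodynamic RRT\\ with random controls and durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinbort, Solovey, Littlefield, Bekris and Halperin proved that the failure probability of the Rapidly-exploring Random Tree (RRT) algorithm decays exponentially in the number of iterations, provided that some solution has positive clearance. Their result covers geometric planning, and also kinodynamic planning with random controls and durations when the dynamics are Lipschitz and the solution has a piecewise constant control. We give a short, self-contained proof of both theorems. We make explicit one necessary condition that the original uses tacitly: the sampled controls must be able to fall arbitrarily close to those of the solution. The proof is an induction along the solution, with the hypothesis that \emph{every} ball around the current state is missed with exponentially small probability. This hypothesis removes the need for a schedule of radii, for volume estimates, and for a Markov chain or binomial tail bound.
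\end{abstract}

\begin{IEEEkeywords}
Sampling-based motion planning, kinodynamic planning, probabilistic completeness
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{or} a quarter of a century, the \emph{Rapidly-exploring Random Tree} (\rrt) of LaValle and Kuffner~\cite{LK01} has been a standard tool of motion planning. It repeatedly samples a state and extends the tree vertex closest to the sample. The extension can be made by simulating a random control for a random time, so the algorithm applies even to systems that one does not know how to steer between two given states.

The basic guarantee for such a planner is \emph{probabilistic completeness} (PC): the probability of missing a solution should vanish as the number of iterations grows. Kleinbort et al.~\cite{KSLBH} established this for \rrt, at an exponential rate, under clearance and Lipschitz conditions.

Their kinodynamic proof is delicate. It covers a solution with a chain of balls and bounds from below the probability of advancing from each ball to the next. Both nearest-neighbor selection and the dynamics can magnify an error, so the radii have to be matched with care. The first version of the proof took them equal, and a corrigendum replaced them with a geometrically increasing sequence. Since the analyses of many later planners are modeled on this one, it is useful to have an argument in which no such matching is required.

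\subsection{Contribution}
We reprove both theorems of~\cite{KSLBH}, including the exponential decay. The geometric theorem assumes a solution with positive clearance. The kinodynamic theorem also assumes Lipschitz dynamics and a solution with piecewise constant control, whose values lie in the support of the control distribution. The support condition is implicit in~\cite{KSLBH}, and we show that it cannot be omitted.

The simplification comes from the choice of induction hypothesis. We call a state \emph{approachable} if the tree misses each ball around it, however small, with a probability that decays exponentially. The root is approachable, and we show that the property passes from the beginning of a short piece of the solution to its end. As all radii are available at the beginning of the piece, it does not matter by what factor errors grow along it. The only probabilistic estimate is a union bound over two events. The entire kinodynamic proof consists of that bound (Lemma~\ref{lem:pass}) and one induction step (Lemma~\ref{lem:kino}).

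We review earlier proofs in Section~\ref{sec:related}. Sections~\ref{sec:geom} and~\ref{sec:kino} treat the geometric and kinodynamic algorithms, respectively. Section~\ref{sec:disc} discusses explicit constants and deterministic sampling.

\section{Related work}
\label{sec:related}
Covering a path with balls is a classical way to analyze a sampling-based planner. Kavraki, Kolountzakis and Latombe~\cite{KKL98} combined it with a union bound to estimate the failure probability of probabilistic roadmaps. For geometric \rrt, Kuffner and LaValle~\cite{KL00} argued that the distance from a given state to the tree tends to zero in probability when the free space is open, bounded and connected. Approachability is the exponential version of that property. Karaman and Frazzoli~\cite{KF11} derived the PC of \texttt{RRG} and \texttt{RRT}$^*$ from that of \rrt.

\subsection{PC of kinodynamic \rrt}
LaValle and Kuffner~\cite{LK01} obtained exponential decay by assuming an ``attraction sequence'' of regions that guides the tree to the goal. The extension rule matters here: Kunz and Stilman~\cite{KS14} showed that PC can fail when the time step is fixed and the best input is chosen. Caron et al.~\cite{CPN17} proved PC for a class of planners with state-based steering. Random forward propagation for Lipschitz systems was analyzed, for other tree planners, by Papadopoulos et al.~\cite{PKP14} and by Li et al.~\cite{LLB16}. The latter work already argues by induction along a solution, using a fixed sequence of covering balls.

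The closest work is the corrected proof in~\cite{KSLBH}, whose numbering we use when citing it. It rests on three lemmas: a perturbation bound obtained through Euler's method, a lower bound on the measure of successful controls and durations, and a nearest-neighbor bound. These are applied to balls of radii $(4e^{K_x\tau})^i r_0$, and a binomial tail estimate finishes the proof. The later treatments known to us invoke this analysis or adapt its chain of balls. Examples concern optimal planning~\cite{KGSBBH}, reinforcement learning~\cite{MFBR20}, hybrid systems~\cite{WS24}, learned control samplers~\cite{HJS25}, dynamic environments~\cite{QOH26} and, in the geometric setting, tight assemblies~\cite{LBKH26}.

We retain two ideas from~\cite{KSLBH}, namely the uses of the triangle inequality to locate the nearest neighbor in their Lemmas~1 and~4. We also need the continuous dependence of a trajectory on its initial state and control, as in \cite[Lemma~2]{KSLBH} and \cite[Theorem~15]{LLB16}. For this we use the short-time estimate familiar from the proof of the Picard--Lindel\"of theorem. All three steps are proved below.

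\section{Probabilistic completeness of \rrt:\\ The geometric setting}
\label{sec:geom}
After fixing notation, we introduce approachable states and prove the probabilistic lemma that serves both settings. We then apply it to the geometric algorithm, which is called \grrt in~\cite{KSLBH}.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for Lebesgue measure, and $\B_r(x)$ for the open ball with center $x$ and radius $r$. The state space is $\X=[0,1]^d$. A problem is given by a free space $\F\subseteq\X$, a start state $\xinit\in\F$ and an open goal region $\Xgoal\subseteq\F$. A \emph{solution} is a continuous path $\pi:[0,t_\pi]\to\F$ that starts at $\xinit$ and ends in $\Xgoal$. A path has \emph{clearance} $\delta>0$ if the ball of radius $\delta$ around each of its points is contained in $\F$.

Algorithm~\ref{alg:geom} shows \grrt with step size $\eta>0$. Throughout the paper, ties between nearest vertices may be broken by any rule.

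\begin{algorithm}
\caption{\texttt{GEOM-RRT}$(\xinit,k,\eta)$}
\label{alg:geom}
\begin{algorithmic}[1]
\State $\T\gets$ the tree with the single vertex $\xinit$
\For{$j=1,\dots,k$}
\State draw $\xrand$ uniformly from $\X$
\State $\xnear\gets$ a vertex of $\T$ nearest to $\xrand$
\State $\xnew\gets$ the point nearest to $\xrand$ among those at distance at most $\eta$ from $\xnear$
\If{the segment from $\xnear$ to $\xnew$ lies in $\F$}
\State add $\xnew$ to $\T$ as a child of $\xnear$
\EndIf
\EndFor
\State \Return $\T$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of probabilistic completeness}
We call the random input of an iteration its \emph{draw}. For \grrt this is just $\xrand$. The following definition and lemma apply to any algorithm that starts from the vertex $\xinit$, uses independent and identically distributed draws, and never deletes a vertex.

\begin{definition}
Let $q_k(x,r)$ be the probability that the tree has no vertex in $\B_r(x)$ after $k$ iterations. The state $x$ is \emph{approachable} if for every $r>0$ there are $a,b>0$, which may depend on $x$ and $r$, such that $q_k(x,r)\le ae^{-bk}$ for all $k\ge0$.
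\end{definition}

The root is approachable, since $q_k(\xinit,r)=0$. We say that a set $S$ of draws \emph{leads} from $\B_\eps(x)$ to $\B_r(y)$ if every iteration that begins with a vertex in $\B_\eps(x)$, and whose draw lies in $S$, adds a vertex in $\B_r(y)$, whatever the rest of the tree may be.

\begin{lemma}
\label{lem:pass}
Let $x$ be approachable and let $y$ be a state. Suppose that for every sufficiently small $r>0$ there are $\eps>0$ and a set $S$ of draws, of positive probability, that leads from $\B_\eps(x)$ to $\B_r(y)$. Then $y$ is approachable.
\end{lemma}

\begin{proof}
As $q_k(y,r)$ is nonincreasing in $r$, it suffices to consider small $r$. Take the corresponding $\eps$ and $S$, and let $p>0$ be the probability of $S$. If $\B_\eps(x)$ contains a vertex after $j$ iterations, and one of the next $n$ draws lies in $S$, then $\B_r(y)$ contains a vertex after $j+n$ iterations. By the union bound,
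\begin{equation}
\label{eq:union}
q_{j+n}(y,r)\le q_j(x,\eps)+(1-p)^n .
\end{equation}
With $j=\lceil k/2\rceil$ and $n=\lfloor k/2\rfloor$, both terms on the right decay exponentially in $k$.
\end{proof}

The induction step for \grrt is as follows.

\begin{lemma}
\label{lem:geom}
Suppose that $\B_\delta(y)\subseteq\F$ and $\|x-y\|<\min\{\delta,\eta\}$. If $x$ is approachable for \grrt, then so is $y$.
\end{lemma}

\begin{proof}
Given $r>0$, choose $\eps\in(0,r)$ with $\|x-y\|+3\eps<\min\{\delta,\eta\}$. The set $S=\B_\eps(y)\subseteq\X$ has positive probability. If $v\in\B_\eps(x)$ is a vertex and $\xrand\in S$, then
\[
\|\xnear-\xrand\|\le\|v-\xrand\|<\|x-y\|+2\eps<\eta ,
\]
so $\xnew=\xrand\in\B_r(y)$. Moreover, $\|\xnear-y\|<\|x-y\|+3\eps<\delta$. Both ends of the new segment thus lie in the convex set $\B_\delta(y)\subseteq\F$, and $\xnew$ is added. Now apply Lemma~\ref{lem:pass}.
\end{proof}

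\begin{theorem}
\label{thm:geom}
If there is a solution with positive clearance, then there are $a,b>0$ such that, for every $k$, the tree built by $k$ iterations of \grrt has a vertex in $\Xgoal$ with probability at least $1-ae^{-bk}$.
\end{theorem}

\begin{proof}
Let $\pi$ be a solution with clearance $\delta$. By uniform continuity, there are points $\xinit=x_0,\dots,x_m=\pi(t_\pi)$ on $\pi$ whose consecutive distances are less than $\min\{\delta,\eta\}$. By Lemma~\ref{lem:geom} and induction, $x_m$ is approachable. The claim follows because $\Xgoal$ contains a ball around $x_m$.
\end{proof}

\section{Probabilistic completeness of \rrt:\\ Systems with differential constraints}
\label{sec:kino}
We first describe the model and the algorithm of~\cite[Section~IV]{KSLBH}. The proof then requires only a replacement for Lemma~\ref{lem:geom}.

\subsection{Preliminaries}
The state space is now a set $\X\subseteq\dR^d$ with $0<|\X|<\infty$, so that it can be sampled uniformly. The notions of free space, goal region and clearance are unchanged. Controls take values in $\dU\subseteq\dR^D$, and the system obeys
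\begin{equation}
\label{eq:dyn}
\dot x=f(x,u).
\end{equation}
We assume that there are $K_x,K_u>0$ such that
\begin{equation}
\label{eq:lip}
\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|
\end{equation}
for all $x,x'\in\X$ and $u,u'\in\dU$. This is equivalent to the two separate Lipschitz conditions in~\cite{KSLBH}. We use one standard fact~\cite[Chapter~2]{Teschl}: a Lipschitz vector field on an open set has a unique integral curve from each point, and this curve can be continued for as long as it stays in a fixed compact subset of the open set.

\begin{definition}
A \emph{solution with piecewise constant control} is a continuous path $\pi:[0,t_\pi]\to\F$ from $\xinit$ to a point of $\Xgoal$, such that $[0,t_\pi]$ splits into finitely many intervals on each of which $\pi$ satisfies~\eqref{eq:dyn} with a constant $u\in\dU$. These constants are its \emph{control values}.
\end{definition}

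Algorithm~\ref{alg:kino} shows \rrt with a fixed maximal propagation time $\Tprop>0$. Its draw is a triple $(\xrand,\urand,\trand)$ with independent components. The control $\urand$ may have any fixed distribution on $\dU$, for instance the uniform one.

\begin{algorithm}
\caption{\texttt{RRT}$(\xinit,k,\Tprop,\dU)$}
\label{alg:kino}
\begin{algorithmic}[1]
\State $\T\gets$ the tree with the single vertex $\xinit$
\For{$j=1,\dots,k$}
\State draw $\xrand\in\X$ and $\trand\in[0,\Tprop]$ uniformly
\State draw a control $\urand\in\dU$
\State $\xnear\gets$ a vertex of $\T$ nearest to $\xrand$
\State $\gamma\gets$ the trajectory from $\xnear$ under control $\urand$
\If{$\gamma$ stays in $\F$ throughout $[0,\trand]$}
\State add $\xnew=\gamma(\trand)$ to $\T$ as a child of $\xnear$
\EndIf
\EndFor
\State \Return $\T$
\end{algorithmic}
\end{algorithm}

We call $u\in\dU$ \emph{supported} if $\Pr[\urand\in\B_\eps(u)]>0$ for every $\eps>0$. Under uniform sampling from a box, a convex body, or the closure of any bounded open set, every control is supported, including those on the boundary.

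We will require the control values of the solution to be supported. This requirement is already present in~\cite[Lemma~3]{KSLBH}, where the probability of a suitable control is computed as though a whole ball around the control value lay in $\dU$. Without it the theorem is false. For example, take $\dot x=u$, $\X=\F=(-3,3)$, $\xinit=0$, $\Xgoal=\B_{1/2}(1)$ and $\dU=[-1,0]\cup\{1\}$. The control $u=1$ gives a solution with positive clearance, but with uniform controls the tree almost surely never moves to the right.

\subsection{Proof of probabilistic completeness}
We show that approachability is carried along a short trajectory with constant control.

\begin{lemma}
\label{lem:kino}
Let $\sigma:[0,\tau]\to\F$ be a trajectory of~\eqref{eq:dyn} with a constant supported control $u$ and clearance $\delta>0$, where
\[
0<\tau\le\min\{\Tprop,\,1/(2K_x)\}.
\]
If $x=\sigma(0)$ is approachable for \rrt, then so is $y=\sigma(\tau)$.
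\end{lemma}

\begin{proof}
Let $0<r<\delta$. Choose $\eps\in(0,\tau)$ so small that $(6+2\tau K_u)\eps\le r/2$ and that $\sigma(t)\in\B_{r/2}(y)$ for all $t\in[\tau-\eps,\tau]$. Let $S$ be the set of draws with
\[
\xrand\in\B_\eps(x),\quad \urand\in\B_\eps(u),\quad \trand\in[\tau-\eps,\tau].
\]
These three events are independent and each has positive probability. By Lemma~\ref{lem:pass}, it suffices to show that $S$ leads from $\B_\eps(x)$ to $\B_r(y)$.

Suppose that $v\in\B_\eps(x)$ is a vertex and that the draw lies in $S$. Then $\|\xnear-\xrand\|\le\|v-\xrand\|<2\eps$, and hence $\|\xnear-x\|<3\eps$.

Let $\gamma$ be the trajectory from $\xnear$ under $\urand$. Take any $t\le\tau$ up to which it is defined, and put $E=\max_{0\le s\le t}\|\gamma(s)-\sigma(s)\|$. For $s\le t$,
\begin{multline*}
\gamma(s)-\sigma(s)=\xnear-x\\
+\int_0^s\bigl(f(\gamma(w),\urand)-f(\sigma(w),u)\bigr)\,dw .
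\end{multline*}
By~\eqref{eq:lip} we get $E\le3\eps+\tau(K_xE+K_u\eps)$. Since $\tau K_x\le1/2$, this yields
\begin{equation}
\label{eq:close}
E\le(6+2\tau K_u)\eps\le r/2 .
\end{equation}
Up to time $\tau$, therefore, $\gamma$ is confined to the points at distance at most $r/2$ from $\sigma([0,\tau])$. These form a compact subset of the interior of $\F$. Thus $\gamma$ is defined and collision free on all of $[0,\tau]$, and~\eqref{eq:close} holds with $t=\tau$. The vertex $\xnew=\gamma(\trand)$ is added, and
\[
\|\xnew-y\|\le E+\|\sigma(\trand)-y\|<r. \qedhere
\]
\end{proof}

The main theorem follows at once.

\begin{theorem}
\label{thm:kino}
Assume~\eqref{eq:lip}. Suppose that there is a solution with piecewise constant control that has positive clearance and supported control values. Then there are $a',b'>0$ such that, for every $k$, the tree built by $k$ iterations of \rrt has a vertex in $\Xgoal$ with probability at least $1-a'e^{-b'k}$.
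\end{theorem}

\begin{proof}
Cut the solution $\pi$ into finitely many pieces, each with constant control and duration at most $\min\{\Tprop,1/(2K_x)\}$. Since $\pi(0)=\xinit$ is approachable, Lemma~\ref{lem:kino} and induction show that $\pi(t_\pi)$ is approachable. The claim follows because $\Xgoal$ contains a ball around $\pi(t_\pi)$.
\end{proof}

\section{Discussion}
\label{sec:disc}
Like the theorems of~\cite{KSLBH}, Theorems~\ref{thm:geom} and~\ref{thm:kino} assert only that suitable constants exist. Explicit ones can be recovered by unwinding the induction. Suppose that $\pi$ has clearance $\delta$ and speed at most $M$, and that in the proof of Theorem~\ref{thm:kino} it is cut into $m\ge1$ pieces of equal duration $\tau$. For $r<\min\{\delta,\tau\}$, the proof of Lemma~\ref{lem:kino} allows $\eps=r/\Lambda$, where $\Lambda=2(6+2\tau K_u+M)$. Start from such an $r$ with $\B_r(\pi(t_\pi))\subseteq\Xgoal$ and work backward. This produces sets of draws $S_1,\dots,S_m$, one for each piece, each of probability at least
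\[
p=\frac{|\B_{\rho}|}{|\X|}\cdot\frac{\rho}{\Tprop}\cdot\min_u\Pr[\urand\in\B_{\rho}(u)],
\]
where $\rho=r\Lambda^{-m}$ and $u$ ranges over the control values of $\pi$. Applying~\eqref{eq:union} $m$ times with $n=\lfloor k/m\rfloor$ bounds the failure probability by $m(1-p)^{\lfloor k/m\rfloor}$.

A bound of the binomial form used in~\cite{KSLBH} is also available. The goal is reached once the draws have visited $S_1,\dots,S_m$ in this order, and the successive waiting times are independent geometric variables with parameters at least $p$. The failure probability is therefore at most $\Pr[\mathrm{Bin}(k,p)<m]$. Geometric radii like those of the corrigendum thus reappear when one asks for numbers, although the proof of the theorem does not need them.

Kleinbort et al.\ ask about other sampling schemes, such as Halton sequences. For a deterministic sequence of draws, read ``approachable'' as ``every ball around the state eventually contains a vertex.'' Lemma~\ref{lem:pass} is then immediate if ``of positive probability'' is replaced by ``visited infinitely often.'' When $\X$ and $\dU$ are full-dimensional boxes, the sets $S$ in Lemmas~\ref{lem:geom} and~\ref{lem:kino} have nonempty interior, so any sequence that is dense in the space of draws visits them infinitely often. In that case, under the same assumptions on the dynamics and the solution, both algorithms reach the goal after finitely many iterations. This applies to a Halton sequence of dimension $d$ for \grrt and of dimension $d+D+1$ for \rrt.

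Finally, Lemma~\ref{lem:kino} relies on the control being drawn separately from $\xrand$, which serves only to select a vertex. If the control is instead chosen to bring $\xnew$ as close as possible to $\xrand$, the same sample has to select the vertex and also direct the motion. Our argument does not cover these best-input variants.

\begin{thebibliography}{99}

\bibitem{LK01}
S.~M. LaValle and J.~J. Kuffner, ``Randomized kinodynamic planning,'' \emph{Int. J. Robotics Res.}, vol.~20, no.~5, pp. 378--400, 2001.

\bibitem{KSLBH}
M.~Kleinbort, K.~Solovey, Z.~Littlefield, K.~E. Bekris, and D.~Halperin, ``Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation,'' \emph{IEEE Robotics and Automation Letters}, vol.~4, no.~2, 2019. Corrigendum: arXiv:1809.07051.

\bibitem{KKL98}
L.~E. Kavraki, M.~N. Kolountzakis, and J.-C. Latombe, ``Analysis of probabilistic roadmaps for path planning,'' \emph{IEEE Trans. Robotics and Automation}, vol.~14, no.~1, pp. 166--171, 1998.

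\bibitem{KL00}
J.~J. Kuffner and S.~M. LaValle, ``RRT-Connect: An efficient approach to single-query path planning,'' in \emph{ICRA}, 2000, pp. 995--1001.

\bibitem{KF11}
S.~Karaman and E.~Frazzoli, ``Sampling-based algorithms for optimal motion planning,'' \emph{Int. J. Robotics Res.}, vol.~30, no.~7, pp. 846--894, 2011.

\bibitem{KS14}
T.~Kunz and M.~Stilman, ``Kinodynamic RRTs with fixed time step and best-input extension are not probabilistically complete,'' in \emph{WAFR}, 2014, pp. 233--244.

\bibitem{CPN17}
S.~Caron, Q.-C. Pham, and Y.~Nakamura, ``Completeness of randomized kinodynamic planners with state-based steering,'' \emph{Robotics and Autonomous Systems}, vol.~89, pp. 85--94, 2017.

\bibitem{PKP14}
G.~Papadopoulos, H.~Kurniawati, and N.~M. Patrikalakis, ``Analysis of asymptotically optimal sampling-based motion planning algorithms for Lipschitz continuous dynamical systems,'' arXiv:1405.2872, 2014.

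\bibitem{LLB16}
Y.~Li, Z.~Littlefield, and K.~E. Bekris, ``Asymptotically optimal sampling-based kinodynamic planning,'' \emph{Int. J. Robotics Res.}, vol.~35, no.~5, pp. 528--564, 2016.

\bibitem{KGSBBH}
M.~Kleinbort, E.~Granados, K.~Solovey, R.~Bonalli, K.~E. Bekris, and D.~Halperin, ``Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space,'' arXiv:1909.05569, 2019.

\bibitem{MFBR20}
P.~Morere, G.~Francis, T.~Blau, and F.~Ramos, ``Reinforcement learning with probabilistically complete exploration,'' arXiv:2001.06940, 2020.

\bibitem{WS24}
N.~Wang and R.~G. Sanfelice, ``Motion planning for hybrid dynamical systems: Framework, algorithm template, and a sampling-based approach,'' arXiv:2406.01802, 2024.

\bibitem{HJS25}
Y.~Hassidof, T.~Jurgenson, and K.~Solovey, ``Train-once plan-anywhere kinodynamic motion planning via diffusion trees,'' arXiv:2508.21001, 2025.

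\bibitem{QOH26}
F.~Quei{\ss}ner, A.~Orthey, and W.~H\"onig, ``DynoFluxBench: Benchmarking kinodynamic space-time planners in dynamic environments,'' arXiv:2609.18549, 2026.

\bibitem{LBKH26}
D.~Livnat, M.~M. Bilevich, M.~Kleinbort, and D.~Halperin, ``Manifold-guided motion planning for tight assemblies,'' arXiv:2607.17898, 2026.

\bibitem{Teschl}
G.~Teschl, \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
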